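# The Worst-Case Value of Eavesdropping in Adversarial Detection with Identical Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A fair bit is to be estimated from $n$ conditionally independent and identically distributed sensors with a finite alphabet. An attacker who knows the bit has infiltrated $m<n/2$ of them in advance. In the game of Vamvoudakis, Hespanha, Sinopoli and Mo she cannot read the other sensors, and a detector can exploit this with non-monotone rules. We determine the largest factor by which this can reduce the probability of error. Up to absolute constants, it is
$$\sqrt m\,\log\Big(1+\sqrt{(n-2m)/m}\Big).$$
Our first result is a lower bound on the value of the game: no detector beats the best monotone rule by more than this factor. Our second result constructs, for every $n$ and $m$, sensors for which eavesdropping multiplies the optimal error by this factor. The worst-case gap is thus of order $\log n$ for one infiltrated sensor, and of order $\sqrt n$ for a fixed fraction of them. The sensors that attain it have alphabets that depend on $n$ and $m$, and very small error probabilities.

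**Index Terms**

Byzantine sensors, partial information games, oblivious and adaptive contamination, monotone detectors.

## I. Introduction

The operator of a sensor network may be unable to stop an intruder from taking over a few devices, and yet be able to keep the readings of the others confidential. A detector can be designed to depend on that confidentiality, or to work without it. Choosing between the two designs requires knowing how much the first can gain.

Vamvoudakis, Hespanha, Sinopoli and Mo [13] model the confidential case for binary sensors as a zero-sum game. Their attacker knows the variable being estimated, but not the honest readings. They present this as a less conservative alternative to the full information game of [10]. Two kinds of detectors appear in their solutions. Threshold rules are monotone, and the best attack on them is to send the most misleading values available, whatever the honest sensors report. Their *no-consensus rule* is not monotone, because it disbelieves a unanimous vote.

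Only rules of the second kind can profit from the attacker's ignorance. We ask how far this idea can be taken when the sensors may have any finite alphabet. We compare error probabilities by their ratio, since they are often exponentially small and additive guarantees then say little.

The answer is governed by
$$K(n,m):=\sqrt m\,\log\Big(1+\sqrt{\tfrac{n-2m}{m}}\Big),\qquad 1\le m<n/2. \tag{1}$$
This quantity is of order $\sqrt m\log(n/m)$ for $n\ge 3m$, and of order $\sqrt{n-2m}$ for $n\le 3m$.

Section III (Theorem 1) shows that, for identical and conditionally independent sensors, a monotone rule comes within a factor $O(K)$ of the value of the partial information game. The constant does not depend on the sensor distributions or on the alphabet. The main step is the construction of a mixed attack that is effective against every detector.

Section IV (Theorem 2) shows that this factor cannot be improved for any $n$ and $m$. For suitable sensors, a rule that distrusts evidence of implausible strength beats every monotone rule by a factor of order $K$. It beats the optimal error against an eavesdropper by the same factor. We state both theorems for a fair bit and a certain attack. Other priors and attack probabilities only change the constants (Remark 1).

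*Related Work*

Clipped likelihood ratios are minimax when samples are contaminated independently [6], and Huber and Strassen [7] extended this theory to capacities. Our monotone rule averages Huber's statistic over its clipping levels. Error exponents for Byzantine detection have been found for independently compromised sensors [9], for a fixed fraction of sensors that send independent false reports [5], and for a fixed network observed over a long time [11]. Exponents do not resolve factors of size (1).

The closest work compares oblivious and adaptive contamination in statistics. Blanc, Lange, Malik and Tan [2] treated additive contamination, and Blanc and Valiant [3] treated general models. They showed that the two kinds of adversary are equivalent, up to an additive error, after a polynomial increase of the sample size. Canonne, Hopkins, Li, Liu and Narayanan [4] separated the two sample complexities for high-dimensional Gaussian mean testing, which is a composite problem. For two simple hypotheses, Vallinayagam, Pensia and Jog [12] showed that the sample complexities agree up to constants, provided the contamination level may change by a factor $1\pm\delta$.

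Here the sample size and the number of corruptions are the same in both games, and the comparison is multiplicative at every error level. To our knowledge, neither of our two bounds was known.

## II. Problem formulation

Let $X\in\{0,1\}$ be a fair bit. Given $X=i$, the readings are independent with distribution $p_i$ on a finite alphabet $\mathcal A$, where $p_0+p_1>0$. Write $L:=p_1/p_0\in[0,\infty]$. A distribution evaluated at a tuple means the product over its entries. We set
$$N:=n-m,\qquad d:=n-2m\ge1 .$$
Logarithms are natural unless a base is shown. The letter $C$ denotes positive absolute constants that may change between occurrences. From (1),
$$\log 2\cdot\sqrt{\min\{m,d\}}\le K\le\sqrt d. \tag{2}$$

The attacker selects $m$ sensors before the readings are drawn. The detector receives the honest readings $Y\in\mathcal A^N$ together with $m$ values $a\in\mathcal A^m$ chosen by the attacker. As in [13], it uses only their histogram. This loses nothing, because shuffling the reports cannot increase the worst-case error over infiltrated sets. A *detector* is therefore a symmetric function $\mu:\mathcal A^n\to[0,1]$, the probability of announcing $\hat X=1$.

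An *oblivious* attacker knows only $X$. An *eavesdropping* attacker also knows $Y$. The corresponding probabilities of error are
$$J_{\rm obl}(\mu):=\tfrac12\max_a \mathrm E_0[\mu(Y,a)]+\tfrac12\max_a\mathrm E_1[1-\mu(Y,a)],$$
$$J_{\rm eav}(\mu):=\tfrac12\mathrm E_0\big[\max_a\mu(Y,a)\big]+\tfrac12\mathrm E_1\big[\max_a(1-\mu(Y,a))\big].$$
Let $v_{\rm obl}$ and $v_{\rm eav}$ be their minima over $\mu$. For binary symmetric sensors, $v_{\rm obl}$ is the value of the matrix game of [13] with $p=1/2$ and $p_{\rm attack}=1$. Choosing which sensors to infiltrate after seeing the readings is a further power that we do not study.

A detector is *monotone* if $\mu$ does not decrease when a report is replaced by one whose likelihood ratio is at least as large. For such a detector all the maxima above are attained at symbols with extreme $L$, so $J_{\rm obl}(\mu)=J_{\rm eav}(\mu)$. Let $v_{\rm mon}$ be the smallest error of a monotone detector. Then
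$$v_{\rm obl}\le v_{\rm eav}\le v_{\rm mon}. \tag{3}$$

*Remark 1:* Suppose that $\mathrm P(X=1)=p\in(0,1)$ and that the attack occurs with probability $p_{\rm attack}>0$. Honest behavior is one possible oblivious attack. Hence either criterion $J$ is replaced by a number between $2p_{\rm attack}\min\{p,1-p\}J$ and $2\max\{p,1-p\}J$. Both theorems therefore hold in this setting, with constants that depend only on $p$ and $p_{\rm attack}$. □

Our lower bounds on the error use the standard two-point argument [8].

*Lemma 1:* Suppose that, under some attack, the experiments $X=0$ and $X=1$ can be coupled so that the histograms of the reports coincide with probability $\pi$. Then every detector errs with probability at least $\pi/2$. □

Indeed, when the histograms coincide, the two conditional error probabilities add up to one.

## III. Lower bound on the value of the partial information game

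We first define a monotone rule. Assume for now that $p_0,p_1$ are positive and that $D:=\sum_y(p_1(y)-p_0(y))_+$ is nonzero. The function
$$W^+(c):=\sum_y\big(p_1(y)-c\,p_0(y)\big)_+$$
decreases strictly from $D$ to $0$ on $[1,\max L]$. For $t\ge0$, define the clipping level $c_t^+$ by
$$W^+(c_t^+)=De^{-t/m}. \tag{4}$$
For a symbol $y$ and a tuple $x$ of any length, let
$$L_t^+(y):=\min\{\max\{L(y),1\},c_t^+\},\qquad \Lambda_t^+(x):=e^{-t}\prod_iL_t^+(x_i),\qquad \bar\Lambda^+(x):=\int_0^\infty\Lambda_t^+(x)\,dt .$$
The quantities with superscript $-$ are obtained by exchanging $p_0$ and $p_1$. On reports $z\in\mathcal A^n$, the *averaged clipping rule* $\mu^*$ announces $\hat X=1$ exactly when
$$\int_0^\infty (c_t^+)^{-m}\Lambda_t^+(z)\,dt\ \ge\ \int_0^\infty (c_u^-)^{-m}\Lambda_u^-(z)\,du . \tag{5}$$
It is monotone, since $L_t^+$ is nondecreasing in $L$ and $L_u^-$ is nonincreasing in $L$.

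*Theorem 1:* For all $1\le m<n/2$ and all distributions $p_0,p_1$ on a finite alphabet,
$$v_{\rm obl}\ \ge\ \frac{v_{\rm mon}}{C\,K(n,m)} .$$
When $p_0,p_1$ are positive and distinct, the rule (5) satisfies $J_{\rm eav}(\mu^*)\le C\,K(n,m)\,v_{\rm obl}$. □

*1) Discussion:* By (2) and (3), the three values differ by at most a factor $C\sqrt n$. They therefore have the same exponential rate in $n$, even if $m$, the alphabet and the distributions all vary with $n$.

The proof also identifies what the eavesdropper learns. All she needs from the honest readings is one number, the level $t$ that determines how strong her forged evidence should be. The oblivious attacker has to guess this level, and $K$ counts the guesses that are effectively different.

*2) Proof of Theorem 1:* The following proposition makes this count precise. It is proved in the appendix. Let $\mathcal H:=\{y:L(y)>1\}$.

*Proposition 1:* For positive and distinct $p_0,p_1$, there is a function $\omega^+:[0,\infty)\to[0,\infty)$ with $\int\omega^+\le CK$ such that, for all $k\in\{0,\dots,d\}$ and $\lambda\ge0$,
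$$\sum_{x\in\mathcal H^k}p_0(x)\int_0^\infty\min\{\lambda\omega^+(t),\Lambda_t^+(x)\}\,dt\ \ge\ \frac1C\sum_{x\in\mathcal H^k}p_0(x)\min\{\lambda,\bar\Lambda^+(x)\}. \tag{6}$$
Exchanging $p_0$ and $p_1$ gives a function $\omega^-$ with the corresponding property. □

*Proof of Theorem 1.* If $p_0=p_1$, all values equal $1/2$. Otherwise, replacing $p_i$ by $(1-\delta)p_i+\delta p_{1-i}$ with $0<\delta<1/2$ makes both distributions positive and preserves the set of monotone detectors. The values are continuous in $\delta$, so it suffices to prove the second assertion.

*A decomposition of the honest readings.* Under $X=1$, give each honest reading $y$ a *mark* $R:=L(y)U$, where $U$ is an independent uniform variable on $(0,1)$, as in rejection sampling. The pair $(y,R)$ has density $p_0(y)\mathbf 1\{0<R<L(y)\}$. With $q:=\min\{p_0,p_1\}$, we get
$$\mathrm P(R>c_t^+)=De^{-t/m},\qquad \mathrm P(\text{reading}=y,\ R\le c_t^+)=q(y)L_t^+(y).$$
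Fewer than $m$ marks exceed $1$ with probability $\beta:=\mathrm P(\mathrm{Binom}(N,D)<m)$. Outside this event, define $t$ by letting $c_t^+$ be the $m$th largest mark. Let $a^+$ consist of the $m$ readings with the largest marks, and let $x\in\mathcal A^d$ consist of the others.

A given set of $m$ marks has minimum above $c_t^+$ with probability $D^me^{-t}$. Hence $(x,t)$ has density
$$\Gamma\,q(x)\Lambda_t^+(x),\qquad \Gamma:=\tbinom Nm D^m. \tag{7}$$
Given $(x,t)$, the tuple $a^+$ has a law $\nu_t^+$ that depends only on $t$, and its entries satisfy $L\ge c_t^+$.

Under $X=0$, the symmetric construction fails with the same probability $\beta$. Otherwise it yields $(x,u)$ with density $\Gamma q(x)\Lambda_u^-(x)$, and a tuple $a^-$ with law $\nu_u^-$.

*The error of $\mu^*$.* Let $X=0$ and $z=(x,a^-,a)$, where $a$ is arbitrary. We have $L_t^+=1$ on $a^-$ and $L_t^+\le c_t^+$ on $a$. So the left side of (5) is at most $\bar\Lambda^+(x)$. For $s\le u$ we have $L_s^-=c_s^-$ on $a^-$ and $L_s^-\ge1$ on $a$. So the right side is at least $\int_0^u\Lambda_s^-(x)\,ds$.

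An error therefore requires $\int_0^u\Lambda_s^-(x)\,ds\le\bar\Lambda^+(x)$. The integral of $\Lambda_u^-(x)$ over such $u$ is $\min\{\bar\Lambda^+(x),\bar\Lambda^-(x)\}$. The case $X=1$ is symmetric, and we obtain
$$J_{\rm eav}(\mu^*)\le\beta+V,\qquad V:=\Gamma\sum_{x\in\mathcal A^d}q(x)\min\{\bar\Lambda^+(x),\bar\Lambda^-(x)\}. \tag{8}$$
We now match each of the two terms by an oblivious attack.

*The first attack.* Let $r^+:=(p_1-q)/D$, $r^-:=(p_0-q)/D$ and $\bar q:=q/(1-D)$. Under $X=1$, a $\mathrm{Binom}(N,D)$ number of honest readings come from $r^+$, and the others come from $\bar q$. The attacker draws $j'$ from $\mathrm{Binom}(N,D)$ conditioned to be below $m$. She sends $j'$ samples from $r^-$ and $m-j'$ samples from $\bar q$. Under $X=0$ she acts symmetrically.

Let $\pi_j$ denote the binomial probabilities, and take $j,j'<m$. Under either hypothesis, with probability $\pi_j\pi_{j'}/\beta$, the reports consist of $j$ samples from $r^+$, $j'$ from $r^-$, and the rest from $\bar q$. Summing over $j,j'$ and using Lemma 1 gives
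$$2v_{\rm obl}\ge\beta. \tag{9}$$

*The second attack.* Let $\Omega:=\max\{\int\omega^+,\int\omega^-\}\le CK$. Under $X=0$, the attacker draws $t$ with density $\omega^+/\Omega$ and sends a sample from $\nu_t^+$. Under $X=1$, she draws $u$ with density $\omega^-/\Omega$ and sends a sample from $\nu_u^-$. With any remaining probability she acts arbitrarily.

Given $(x,t,u)$, the reports $(x,a^+,a^-)$ have the same law under both hypotheses. By (7) and Lemma 1,
$$2v_{\rm obl}\ge\frac\Gamma\Omega\sum_xq(x)\iint\min\{\omega^+(t)\Lambda_u^-(x),\ \Lambda_t^+(x)\omega^-(u)\}\,dt\,du .$$
Here $\Lambda^+$ depends only on the entries of $x$ in $\mathcal H$, where $q=p_0$, and $\Lambda^-$ depends only on the other entries. We can thus treat one factor at a time, as in Blackwell's comparison of experiments [1].

Fix $u$, the positions of the entries in $\mathcal H$, and the other entries. Apply (6) with $\lambda=\Lambda_u^-(x)/\omega^-(u)$; values of $u$ with $\omega^-(u)=0$ contribute nothing. Then apply the version of (6) for $\omega^-$ with $\lambda=\bar\Lambda^+(x)$. This gives
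$$2v_{\rm obl}\ge\frac{\Gamma}{C\Omega}\sum_xq(x)\int\min\{\Lambda_u^-(x),\bar\Lambda^+(x)\omega^-(u)\}\,du\ \ge\ \frac V{CK}. \tag{10}$$
The theorem follows from (8)–(10) and $K\ge\log2$. ■

## IV. Sensors that attain the bound

*Theorem 2:* For all $1\le m<n/2$, there are distributions $p_0,p_1$ on a finite alphabet for which
$$v_{\rm eav}\ \ge\ \frac{K(n,m)}{C}\,v_{\rm obl}\ >\ 0.$$
Consequently, the suprema of $v_{\rm eav}/v_{\rm obl}$ and of $v_{\rm mon}/v_{\rm obl}$, over finite sensor models with $v_{\rm obl}>0$, are both of order $K(n,m)$. □

The second sentence follows from the first, together with (3) and Theorem 1. To prove the first, we arrange that errors arise from many equally important patterns of honest readings. Each pattern calls for a different forgery. The eavesdropper sees the pattern, whereas any fixed forgery is plausible for only a bounded number of them.

### A. General construction

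Let $\rho_0,\rho_1$ be distributions on a finite set $\mathcal Y$ of *labels*, with $\rho_1>0$. Let $k_1,\dots,k_M$ be distinct integers in $[0,(d-1)/2]$. For each $j$ we need two objects.

1. A randomized *deletion rule*, which takes $k_j+m$ independent samples from $\rho_1$ and either aborts or deletes $m$ of them. Let $G_j(x)$ be the probability that it leaves $x\in\mathcal Y^{k_j}$. We require $b_j:=\sum_x\sqrt{\rho_0(x)G_j(x)}>0$.
2. A symmetric *score* $f_j:\mathcal Y^{k_j+m}\to(0,\infty)$.

*Lemma 2:* Suppose that, for every $a\in\mathcal Y^m$,
$$\sum_{j=1}^M b_j^{-2}\ \mathrm E_{x\sim\rho_0^{k_j}}\big[f_j(x,a)\big]\ \mathrm E_{z\sim\rho_1^{k_j+m}}\big[1/f_j(z)\big]\le A. \tag{11}$$
Then there are sensors on a finite alphabet with $v_{\rm eav}\ge\frac M{6A}v_{\rm obl}>0$. □

*Proof of Lemma 2.* Let $o_j:=d-1-2k_j$, $\gamma:=2+1/\sqrt2$ and $\theta:=d/\gamma$. Set
$$w_j:=\frac{k_j!\,(k_j+m)!\,o_j!}{N!\;b_j^2}.$$
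We choose, in this order, a small $\delta>0$, a large $B$ and a large integer $I$. Then we let $\eta\to0$. The alphabet and its weights are as follows, for $y\in\mathcal Y$, $1\le j\le M$ and $|i|\le I$.

| Symbol | Weight under $X=0$ | Weight under $X=1$ |
|---|---|---|
| plus with label $y$ | $\rho_0(y)\,\eta^{2B+1}$ | $\rho_1(y)$ |
| minus with label $y$ | $\rho_1(y)$ | $\rho_0(y)\,\eta^{2B}$ |
| blank | $\eta^{B}$ | $\eta^{B+\sqrt2}$ |
| flag $(j,i)$ | $w_j2^{-i}\eta^{B+\theta+\delta-k_j}$ | $w_j2^{i}\eta^{B+\theta+\delta-\sqrt2\,o_j}$ |

Each column sums to $1+o(1)$, and normalizing the columns defines $p_0$ and $p_1$. Call the two exponents of $\eta$ the *0-cost* and the *1-cost* of a symbol. The cost of a tuple is the sum over its entries.

*The dominant patterns.* For $z\in\mathcal A^n$, let $E_0(z)$ and $E_1(z)$ be the smallest 0-cost and 1-cost of $N$ of its entries. Put $E^*:=Bd+\theta+\delta$. Call $z$ *critical* if, for some $j$, it consists of $k_j+m$ pluses, $k_j+m$ minuses, $o_j$ blanks and one flag $(j,i)$. We claim that
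$$E_0(z)=E_1(z)=E^*\ \text{ for critical } z,\qquad \max\{E_0(z),E_1(z)\}>E^*\ \text{ otherwise.} \tag{12}$$

Below, $O(1)$ denotes terms bounded independently of $B$. The two costs of any symbol add up to $2B+O(1)$. If $z$ has fewer than $m$ pluses or fewer than $m$ minuses, then
$$E_0+E_1\ge2Bn-(4m-1)B-O(1)>2E^*.$$
Otherwise, $E_0$ and $E_1$ are the two costs of the $d$-tuple left after removing $m$ pluses and $m$ minuses. If this tuple has unequal numbers of pluses and minuses, one of its costs is at least $Bd+B-O(1)>E^*$.

Suppose then that it has $k$ pluses, $k$ minuses, $o$ blanks and $r$ flags. Since $2k+o+r=d$, the table gives
$$\frac{2E_0+E_1/\sqrt2}{\gamma}=Bd+\theta+r\delta .$$
The left side is a weighted average of $E_0$ and $E_1$. There are three cases.

- If $r\ge2$, the average exceeds $E^*$.
- If $r=1$, the average equals $E^*$ and $E_0=E^*+k-k_j$. So the maximum equals $E^*$ exactly when $z$ is critical.
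- If $r=0$, the costs are $Bd+k$ and $Bd+\sqrt2\,o$, which differ. Their maximum exceeds $Bd+\theta$ by a positive amount that does not depend on $B$. We choose $\delta$ below all of these finitely many amounts.

This proves (12).

Under $X=0$, consider the event that the honest readings consist of $k_j$ pluses, $k_j+m$ minuses, $o_j$ blanks and the flag $(j,i)$. By the choice of $w_j$, it has probability
$$(1+o(1))\,\eta^{E^*}b_j^{-2}\,2^{-i}. \tag{13}$$
On this event the labels are independent, with law $\rho_0$ for pluses and $\rho_1$ for minuses. The same holds under $X=1$, with pluses and minuses exchanged and with $2^i$ in place of $2^{-i}$.

*A detector for the oblivious game.* On a noncritical $z$, announce $1$ if $E_0(z)>E^*$, and $0$ otherwise. On a critical $z$ with flag $(j,i)$, plus labels $z^+$ and minus labels $z^-$, announce $1$ exactly when $2^if_j(z^+)\ge f_j(z^-)$.

Let $X=0$. Honest tuples of 0-cost above $E^*$ have total probability $o(\eta^{E^*})$. For any other honest tuple, an error requires that $z$ be critical. Since pluses have the strictly largest 0-cost, it also requires that the attacker sent $m$ pluses, say with labels $a$. The sum of $2^{-i}$ over the values of $i$ that cause an error is at most $2f_j(z^+)/f_j(z^-)$. By (11) and (13), the error probability is at most $(2A+o(1))\eta^{E^*}$. The case $X=1$ follows in the same way, using (12). Thus
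$$v_{\rm obl}\le(2A+o(1))\,\eta^{E^*}. \tag{14}$$

*An eavesdropping attack.* On the event in (13), apply the $j$th deletion rule to the minus labels. Record $(j,i,x^+,x^-)$, where $x^\pm$ are the remaining labels. Under $X=1$, do the same with the plus labels. Up to a factor $(1+o(1))\eta^{E^*}b_j^{-2}$, a record has probability $2^{-i}P$ under $X=0$ and $2^iQ$ under $X=1$, where
$$P:=\rho_0(x^+)G_j(x^-),\qquad Q:=G_j(x^+)\rho_0(x^-).$$
Choose $I$ so large that, whenever $PQ>0$, some $4^i$ with $|i|\le I$ is within a factor $2$ of $P/Q$. For that $i$ we have $\min\{2^{-i}P,2^iQ\}\ge\sqrt{PQ/2}$. Also $\sum_{x^+,x^-}\sqrt{PQ}=b_j^2$.

The two experiments can therefore be coupled so that the records agree with probability at least $(M/\sqrt2-o(1))\eta^{E^*}$. When they agree, the honest tuples share $d$ symbols. The attacker then makes the histograms equal by sending, in each experiment, the $m$ symbols deleted in the other. This is a valid randomized eavesdropping policy, since she can sample these symbols from their conditional law given $X$ and $Y$. By Lemma 1,
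$$v_{\rm eav}\ge\big(M/(2\sqrt2)-o(1)\big)\eta^{E^*}.$$
Comparing with (14) proves the inequality, because $4\sqrt2<6$. Finally, $v_{\rm obl}>0$ follows from $v_{\rm eav}>0$ and Theorem 1. ■

### B. Binary labels

Suppose that $d\ge3$, and let $s:=\min\{m,\lfloor(d-1)/2\rfloor\}$. Take $\mathcal Y=\{0,1\}$, $\rho_0(0)=1$ and $\rho_1(0)=\phi:=s/(2m)\le1/2$. Let the $k_j$ be the multiples of $\lceil\sqrt s\rceil$ in $[0,s/2]$, so that $M\ge\sqrt s/4$.

Let $Z$ be the number of zeros among $k_j+m$ labels. Under $\rho_1$, its mean $(k_j+m)\phi$ lies in $[k_j,s]$. The deletion rule keeps $k_j$ zeros if $Z\ge k_j$, and aborts otherwise. A binomial median is at least the integer part of the mean, so $b_j^2=\mathrm P(Z\ge k_j)\ge1/2$. Use the score
$$f_j:=\Big(1+\frac{(Z-(k_j+m)\phi)^2}{s}\Big)^{-1}.$$
Then $\mathrm E_{\rho_1}[1/f_j]\le2$. If $a$ contains $\alpha$ zeros, the left side of (11) is at most
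$$4\sum_j\Big(1+\frac{\big((1-\phi)k_j+\alpha-m\phi\big)^2}{s}\Big)^{-1}\le C,$$
because the numbers $(1-\phi)k_j/\sqrt s$ are at least $1/2$ apart.

### C. Exponential labels

Suppose that $d\ge25m$. We first use continuous labels $y\ge0$, with densities $\rho_1(y)=e^{-y}$ and $\rho_0(y)=e^{-3y}$. The missing normalization of $\rho_0$ cancels in (11).

For an integer $k\ge m$, define $h=h(k)>0$ by $e^{-2h}=3m/(4k+m)$. Then
$$\alpha_0:=\int\rho_0(y)e^{\min\{y,h\}}dy=\frac{2k}{4k+m},\qquad \alpha_1:=\int\rho_1(y)e^{-\min\{y,h\}}dy=\frac{2(k+m)}{4k+m}.$$
Let $Q_0$ and $Q_1$ be the probability laws proportional to these two integrands. Under $Q_0$, a label exceeds $h$ with probability $m/(2k)$, and the excess is exponential with rate $3$. Under $Q_1$, the probability is $3m/(2(k+m))$ and the rate is $1$.

Let $S(x):=\sum_i(x_i-h)_+$. Under $Q_0^k$ it has mean $m/6$ and variance at most $m/9$. Under $Q_1^{k+m}$ it has mean $3m/2$ and variance at most $3m$.

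*The score.* Let
$$f(z):=\frac{\exp\big(\sum_i\min\{z_i,h\}\big)}{1+(S(z)-3m/2)^2/m}.$$
Like the no-consensus rule, the denominator penalizes evidence that is too strong. The moments above give $\mathrm E_{\rho_1}[1/f]\le4\alpha_1^{k+m}$.

For a forgery $a$ with average $\bar a$, put
$$P:=\sum_i(h-a_i)_+,\qquad \Delta:=\sqrt m\,\big(\bar a-\tfrac43-h\big),\qquad \xi:=\frac{S(x)-m/6}{\sqrt m}.$$
Then $\sum_i\min\{a_i,h\}=mh-P$ and $(S(x,a)-3m/2)/\sqrt m=\Delta+\xi+P/\sqrt m$. Apply the inequality $1+u^2\le2(1+(u+v)^2)(1+v^2)$ twice, and use $(1+P^2)e^{-P}\le1$. This gives
$$f(x,a)\le\frac{4e^{mh}}{1+\Delta^2}\,(1+\xi^2)\exp\Big(\sum_i\min\{x_i,h\}\Big). \tag{15}$$
Consequently,
$$\mathrm E_{\rho_0}[f(x,a)]\ \mathrm E_{\rho_1}[1/f]\le\frac{C\,\alpha_0^k\alpha_1^{k+m}e^{mh}}{1+\Delta^2}. \tag{16}$$

*The deletion rule.* Give each label the mark $e^{2y}U$, with $U$ uniform on $(0,1)$, and delete the $m$ labels with the largest marks. For $u\ge0$, a mark exceeds $e^{2u}$ with probability $\frac23e^{-u}$. Labels whose mark is at most $e^{2u}$ have density $\rho_0(y)e^{2\min\{y,u\}}$. As in (7),
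$$G(x)\ge\tbinom{k+m}m\big(\tfrac23\big)^m\rho_0(x)\int_h^{h+1/\sqrt m}m\exp\Big(-mu+2\sum_i\min\{x_i,u\}\Big)du .$$
Between $u=h$ and $u=h+r$, the exponent changes by $2\sum_i\min\{(x_i-h)_+,r\}-mr$. For $r\le1/\sqrt m$, the mean of this change under $Q_0^k$ is
$$\frac{m(1-e^{-3r})}3-mr\ge-\frac{3mr^2}2\ge-\frac32 .$$
Write $b=\int\sqrt{\rho_0G}$ as an expectation under $Q_0^k$. Jensen's inequality, first in $u$ and then in $x$, gives
$$b^2\ge e^{-3/2}\sqrt m\,\tbinom{k+m}m\big(\tfrac23\big)^me^{-mh}\alpha_0^{2k}.$$
Since $\frac23e^{-2h}=\alpha_1-\alpha_0$, Stirling's formula yields
$$\frac{b^2}{\alpha_0^k\alpha_1^{k+m}e^{mh}}\ge e^{-3/2}\sqrt m\binom{k+m}m\Big(\frac m{k+m}\Big)^m\Big(\frac k{k+m}\Big)^k\ge\frac1C. \tag{17}$$

*The choice of the $k_j$.* We have $0<h(k+1)-h(k)\le1/\sqrt m$. Starting from $k_1=m$, choose integers up to $(d-1)/2$ greedily, so that consecutive values of $h(k_j)$ differ by between $1/\sqrt m$ and $2/\sqrt m$. The range of $h$ has length at least $\frac12\log(d/(5m))$. Hence
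$$M\ge\frac{\sqrt m}4\log\frac d{5m}\ge \frac K8 .$$
For any $a$, the corresponding values $\Delta_j$ are at least $1$ apart. By (16) and (17), the left side of (11) is at most $C\sum_j(1+\Delta_j^2)^{-1}\le C$.

*Passing to a finite alphabet.* Replace each label $y$ by $\lfloor l\min\{y,l\}\rfloor/l$ for a large integer $l$. The deletion rule still applies, after resampling each label given its rounded value. By the Cauchy–Schwarz inequality, merging labels does not decrease $b_j$.

Inequality (15) holds pointwise, and its factor involving $x$ does not depend on $a$. As $l\to\infty$, the expectations of this factor and of $1/f_j$ converge to their continuous values, by dominated convergence. For large $l$, (11) therefore holds on a finite label set with $A\le C$.

*Proof of Theorem 2.* If $d\le2$, then $K\le\sqrt2$ and we may take $p_0=p_1$. If $3\le d\le25m$, Section IV-B gives $A\le C$ and $M\ge\sqrt s/4\ge\sqrt d/20\ge K/20$. If $d\ge25m$, Section IV-C gives $A\le C$ and $M\ge K/8$. In both cases Lemma 2 completes the proof. ■

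## V. Conclusions and future work

For identical, conditionally independent sensors with a finite alphabet and $m<n/2$, keeping the honest readings confidential reduces the optimal error by at most a factor of order $K(n,m)$. Some sensors attain this factor. The same quantity is the worst-case price of using a monotone detector. Non-monotone rules can thus give an unbounded improvement against even one infiltrated sensor, but they never improve the exponential rate.

Our examples rely on rare symbols and on alphabets that grow with $n$. We have not determined the largest gap for a fixed alphabet size, including the binary one, or for an error probability bounded away from zero. Sensors with different distributions also remain to be treated.

## Appendix

*Proof of Proposition 1.* We omit the superscript $+$ and assume $\lambda>0$. For $x\in\mathcal H^k$ and $t\ge0$, let $\Pi_t:=\prod_i\min\{L(x_i),c_t\}$, so that $\Lambda_t=e^{-t}\Pi_t$. Set $\Pi_t=\Lambda_t=0$ for $t<0$. The symbol $\mathrm E$ denotes expectation over $x$ with independent entries of law $p_0(\cdot\mid\mathcal H)$. Define
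$$T:=3+2m\log(1+d/m)\le5d,\qquad \bar m:=\min\{m,5d\},$$
$$\zeta(t):=\log c_t+t/m,\qquad \varepsilon(c):=p_0(L\ge c).$$
The left derivative of $W$ is $-\varepsilon$. By (4), the left derivative of $\log c_t$ at $t>0$ is
$$\frac{d}{dt}\log c_t=\frac{De^{-\zeta(t)}}{m\,\varepsilon(c_t)}. \tag{18}$$

We will take $\omega=1/(gw)$ on $[0,T]$ and $\omega=0$ elsewhere. Here $w$ is the precision with which the attacker needs to guess $t$. The factor $g\ge1$ discounts levels on which she can afford to spend less probability. Neither function will depend on $k$ or $\lambda$.

*Step 1: Large levels can be ignored.* We claim that
$$\mathrm E\min\{\lambda,\bar\Lambda\}\le2\,\mathrm E\min\Big\{\lambda,\int_0^{T-1}\Lambda_t\,dt\Big\}. \tag{19}$$
Consider the probability law on $(x,t)$ proportional to $p_0(x)\Lambda_t(x)$, and let $\varphi(x):=\min\{1,\lambda/\bar\Lambda(x)\}$. Given $t$, the entries are independent with law proportional to $p_0\min\{L,c_t\}$. These laws increase with $t$ in the likelihood ratio order on $L$. Since $\varphi$ is nonincreasing in each $L(x_i)$, its conditional mean is nonincreasing in $t$.

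The density of $t$ is proportional to $e^{-t}(p_1(\mathcal H)-De^{-t/m})^k$. As $p_1(\mathcal H)\ge D$, its ratio to $e^{-t}(1-e^{-t/m})^k$ is nonincreasing. The latter function is proportional to the density of $-m\log\mathrm{Beta}(m,k+1)$, whose mean is $\sum_{i=m}^{m+k}m/i\le(T-1)/2$. By Markov's inequality, $t\le T-1$ with probability at least $1/2$.

This event therefore carries at least half of the mean of $\varphi$. Now $\varphi\bar\Lambda=\min\{\lambda,\bar\Lambda\}$, while $\varphi\int_0^{T-1}\Lambda_t\,dt\le\min\{\lambda,\int_0^{T-1}\Lambda_t\,dt\}$. This proves (19).

*Step 2: The precision $w$.* Cut $[0,T]$ into *blocks*, from left to right. A block ends as soon as its length and its increment of $\zeta$ are both at least $1$, or when $T$ is reached. Every block has length at most $\bar m$. A block of length greater than $1$ has increment at most $1$.

Let $s(t)$ be the largest $s\ge0$ such that $[t-s,t+s]$ lies in one block and
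$$s\,\big(\zeta(t+s)-\zeta(t-s)\big)\le1 .$$
Both conditions pass to subintervals, so $s$ is 1-Lipschitz. Put $w:=1+s/2$. We claim that, on a block of length $\ell$,
$$\int_{\rm block}\frac{dt}{w(t)}\le6\sqrt\ell. \tag{20}$$
This is clear for $\ell\le1$. For $\ell>1$, the integral of $\zeta(t+\sigma)-\zeta(t-\sigma)$ over the points at distance at least $\sigma$ from the ends is at most $2\sigma$. By Markov's inequality, the set $\{s<\sigma\}$ has measure at most $2\sigma+2\sigma^2$ within the block. The integral in (20) is thus at most
$$\int_0^\infty\frac{2\min\{\ell,\,2\sigma+2\sigma^2\}}{(2+\sigma)^2}\,d\sigma\le4\sqrt\ell+2\sqrt\ell,$$
where we split the range at $\sigma=\sqrt\ell$.

*Step 3: Precision $w$ suffices.* Define
$$F_t:=\Big(1-\frac{\Pi_{t-1}}{\Pi_t}\Big)\min\Big\{\frac\lambda{w(t)},\Lambda_t\Big\}.$$
The first factor will be used in Step 4. We claim that
$$\mathrm E\int_0^TF_t\,dt\ge\frac1C\,\mathrm E\min\Big\{\lambda,\int_0^{T-1}\Lambda_t\,dt\Big\}. \tag{21}$$
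Let $\tau$ be the first $t\in[0,T-1]$ with $w(t)\Lambda_t\ge\lambda$. There are three cases.

1) *No such $t$ exists.* Then $F_t=\Lambda_t-e^{-1}\Lambda_{t-1}$ on $[0,T-1]$. Hence $\int_0^TF_t\,dt\ge(1-e^{-1})\int_0^{T-1}\Lambda_t\,dt$.

2) *$s(\tau)<25$.* Let $t\in[\tau,\tau+\frac12]$. Since $\Pi_t$ is nondecreasing and $w(t)<14$, the minimum in $F_t$ is at least $e^{-1/2}\lambda/14$. If $\tau<\frac12$, then $\Pi_{t-1}=0$. Otherwise, the definition of $\tau$ gives
$$\frac{\Pi_{t-1}}{\Pi_t}\le\frac{\Pi_{\tau-1/2}}{\Pi_\tau}\le e^{-1/2}\frac{w(\tau)}{w(\tau-\frac12)}\le\frac54e^{-1/2}<\frac45 .$$
Either way, $\int_0^TF_t\,dt\ge\lambda/C$.

3) *$s:=s(\tau)\ge25$.* Then $\tau>0$ and $\tau+s\le T$. The variable $\tau$ takes finitely many values, and the event $\{\tau=t\}$ is determined by the numbers $\min\{L(x_i),c_t\}$. Condition on $\tau$ and on the numbers $\min\{L(x_i),c_\tau\}$. The entries with $L\ge c_\tau$, say $r$ of them, are then independent with law $p_0(\cdot\mid L\ge c_\tau)$.

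The function $w\Lambda$ reaches $\lambda$ from below at $\tau$, and $w$ is $\frac12$-Lipschitz. So the left derivative of $\log\Lambda_t$ at $\tau$ is at least $-1/(2w(\tau))\ge-1/s$. By (18),
$$\frac{rDe^{-\zeta(\tau)}}{m\,\varepsilon(c_\tau)}\ge1-\frac1s .$$
Take $\tau\le t'\le t-1$ with $t\le\tau+s$, and let $S:=\log(\Pi_t/\Pi_{t'})$. Because $\zeta(\tau+s)-\zeta(\tau)\le1/s$, the variable $S$ is a sum of $r$ independent terms in $[0,1/s]$. By (18), its conditional mean is
$$r\int_{t'}^t\frac{\varepsilon(c_u)}{\varepsilon(c_\tau)}\,\frac{De^{-\zeta(u)}}{m\,\varepsilon(c_u)}\,du\ \ge\ (t-t')\Big(1-\frac2s\Big)=:\varrho .$$
Its variance is at most its mean divided by $s$. The function $u\mapsto u-2\sqrt{u/s}$ increases for $u\ge1/s$. By Chebyshev's inequality, $S\ge\varrho-2\sqrt{\varrho/s}$ with probability at least $3/4$.

Fix $t\in[\tau+1,\tau+s]$, and apply this with $t'=\tau$ and with $t'=t-1$. With conditional probability at least $1/2$, both
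$$\Lambda_t\ge e^{-4}\Lambda_\tau\qquad\text{and}\qquad\Pi_{t-1}/\Pi_t\le e^{-1/2}$$
hold. Also $w(t)\le2w(\tau)$. The conditional mean of $F_t$ is therefore at least $\lambda/(Cw(\tau))$. This holds on an interval of length $s-1\ge w(\tau)$, so the conditional mean of $\int_0^TF_t\,dt$ is at least $\lambda/C$.

Together the three cases prove (21).

*Step 4: The discount $g$.* When $L$ has a very wide range, there can be so many short blocks that $\int dt/w$ is much larger than $K$. We show that most of these blocks need little probability.

Call a block *exceptional* if it is the last one or is longer than $m/2$, and put $g=1$ there. Every other block has length at least $1$, and $\log c_t$ increases across it by at least $1/2$. Sort these other blocks into classes. For each $\ell\in\{1,2,4,\dots\}$ with $\ell\le\bar m$, class $\ell$ contains those with length in $[\ell,2\ell)$. Number the blocks of a class $j=0,1,\dots$ from the left. On block $j$ of class $\ell$, define
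$$G:=\Big\lceil\log_2\frac{10d}\ell\Big\rceil,\qquad\kappa:=\frac{3\bar m}\ell,\qquad h:=\Big\lfloor\frac jG\Big\rfloor,\qquad g:=\max\Big\{1,\frac{e^{h/2-1}}\kappa\Big\}.$$
We claim that, for $t\in[0,T]$,
$$\mathrm E\min\Big\{\frac\lambda{g\,w(t)},\Lambda_t\Big\}\ge\frac19\,\mathrm E F_t. \tag{22}$$
This is immediate if $g=1$. Suppose that $g>1$, so that $h>2$.

Let $\sigma$ be the measure on marked symbols $(y,R)\in\mathcal H\times(0,c_t]$ with density $p_0(y)\mathbf 1\{R<L(y)\}$. Write $W_u:=W(c_u)$. The set $\mathcal R_0:=\{c_{t-1}<R\le c_t\}$ has mass $W_{t-1}-W_t\le2W_t/m$.

For $1\le i\le G$, let $[a,b]$ be block $j-ih$ of the same class. The set $\{c_a<R\le c_b\}$ has mass $W_a-W_b\ge W_b\ell/m$. Its subset on which $\min\{L,c_t\}>\kappa c_b$ is empty unless $\kappa c_b<c_t$. In that case the subset has mass at most
$$c_b\,\varepsilon(\kappa c_b)\le\frac{W(c_b)-W(\kappa c_b)}{\kappa-1}\le\frac{W_b-W_t}{\kappa-1}\le\frac{W_b\,\bar m}{(\kappa-1)m}\le\frac{W_b\,\ell}{2m}.$$
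We can therefore choose a set $\mathcal R_i\subset\{c_a<R\le c_b\}$, of mass exactly $\pi:=W_t\ell/(2m)$, on which $c_a\le\min\{L,c_t\}\le\kappa c_b$.

The sets $\mathcal R_0,\dots,\mathcal R_G$ are disjoint. At least $h-2$ blocks of the class separate the mark ranges of $\mathcal R_{i-1}$ and $\mathcal R_i$. Hence moving one entry from $\mathcal R_{i-1}$ to $\mathcal R_i$ divides $\Lambda_t$ by at least $e^{(h-2)/2}/\kappa=g$.

Give an entry the weight $\theta_0:=1$ if it lies in $\mathcal R_0$, the weight $\theta_i:=2^{-i}/\ell$ if it lies in $\mathcal R_i$ with $i\ge1$, and weight zero otherwise. Let $\Theta$ denote the total weight of a marked $k$-tuple. On tuples with at least one entry in $\mathcal R_0$, make the following random move. Pick an entry with probability proportional to its weight. If it lies in $\mathcal R_G$, abort. If it lies in $\mathcal R_{i-1}$ with $i\le G$, replace it by a sample from $\sigma$ conditioned on $\mathcal R_i$. Since $\Theta\ge1$, the move aborts with probability at most $d\,2^{-G}/\ell\le1/10$.

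We next bound the density, with respect to $\sigma^k$, of the image of $\sigma^k$ under this move. The move never increases $\Theta$. So at an image tuple of total weight $\Theta'$, an entry in $\mathcal R_i$ with $i\ge1$ contributes at most
$$\frac{\sigma(\mathcal R_{i-1})}\pi\cdot\frac{\theta_{i-1}}{\Theta'}\le\frac{8\theta_i}{\Theta'}$$
to the density. Summing over the entries shows that the density is at most $8$. Since $\frac18\cdot\frac9{10}>\frac19$, we conclude that
$$\int\min\Big\{1,\frac\lambda{gw\Lambda_t}\Big\}d\sigma^k\ \ge\ \frac19\int_{\text{some entry in }\mathcal R_0}\min\Big\{1,\frac\lambda{w\Lambda_t}\Big\}d\sigma^k .$$
Now integrate out the marks. A tuple $x$ receives mass $p_0(x)\Pi_t$, of which $p_0(x)\Pi_{t-1}$ has no entry in $\mathcal R_0$. Multiplying by $e^{-t}$ gives (22).

Integrating (22) over $t$, and then using (21) and (19), proves (6).

*Step 5: The mass of $\omega$.* By (20), the exceptional blocks contribute at most $6\sqrt{\bar m}+6T/\sqrt{m/2}$. This is at most $CK$, by (2) and the inequality $\log(1+u)\le2\log(1+\sqrt u)$.

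In class $\ell$, each value of $h$ occurs for at most $G$ blocks. The class therefore contributes at most
$$6\sqrt{2\ell}\;G\sum_{h\ge0}\min\{1,\kappa e^{1-h/2}\}\ \le\ C\sqrt\ell\,\log\Big(2+\frac dm\Big)\log^2\frac{3\bar m}\ell .$$
The sum over the powers of two $\ell\le\bar m$ is at most $C\sqrt{\bar m}\log(2+d/m)\le CK$. ■
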